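\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\fro}{\textnormal{Fro}}
\newcommand{\op}{\textnormal{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\newcommand{\owl}{\mathit{ow}\ell_{2,1}}

\title[Noise amplification in OWL$_{2,1}$ regularization]{Noise amplification in orthogonally weighted $\ell_{2,1}$ regularization: worst-case lower bounds and saturation}
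\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately the rank-aware regularizer $\owl$ of Petrosyan, Pieper and Tran recovers an $s$-row sparse matrix with $K$ columns and norm at most one from measurements with small noise level $\delta$. Let $A$ be any measurement matrix with nontrivial kernel, $6\le s<\spark(A)$ and $K\ge4$. We prove that the worst-case error of the regularized problem is at least of order $\delta^{2/3}$, even if the regularization parameter is chosen with knowledge of the signal. For the constrained problem and for the discrepancy principle, the worst-case error does not tend to zero. If the nonzero singular values of the signal lie in $[1/\kappa,1]$ with $\kappa$ large, the lower bounds for the regularized and constrained problems become $\min\{\sqrt\kappa\,\delta,\delta^{2/3}\}$ and $\min\{\kappa\delta,1\}$, with constants depending on $A$. We prove matching upper bounds for sufficiently incoherent matrices, for which ordinary $\ell_{2,1}$ minimization has error $O(\delta)$.
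\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In joint sparse recovery one is given $A\in\R^{M\times N}$ and data $Y\approx AX$, and looks for the matrix $X\in\R^{N\times K}$, of which at most $s$ rows are nonzero. Minimizing the sum $\norm{Z}_{2,1}$ of the Euclidean row norms is the standard convex approach, but its worst-case guarantees do not improve with the rank of $X$ \cite{DE}. The orthogonally weighted regularizer
\[
\owl(Z)=\norm{Z(Z^TZ)^{\dagger/2}}_{2,1}
\]
was introduced in \cite{PTW} to make use of the rank. Petrosyan, Pieper and Tran \cite{PPT} showed that it does so for exact data: under a spark condition, it recovers signals whose rank equals their row sparsity. For noisy data they consider the regularized problem
\begin{equation}\label{prob:reg}
\min_{Z\in\R^{N\times K}}\ \owl(Z)+\frac1{2\alpha}\norm{AZ-Y}_\fro^2
\end{equation}
and the constrained problem
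\begin{equation}\label{prob:con}
\min_{Z\in\R^{N\times K}}\ \owl(Z)\quad\text{subject to}\quad\norm{AZ-Y}_\fro\le\delta .
\end{equation}
Their algorithm seeks stationary points of \eqref{prob:reg}, or of its relaxation in which $\owl$ is replaced by
\[
\Psi_\gamma(Z)=\norm{Z(\gamma I+(1-\gamma)Z^TZ)^{\dagger/2}}_{2,1},
\]
and it selects $\alpha$ by the discrepancy principle. How close the solutions are to $X$ is left open in \cite[Section~1.2]{PPT}; stability under noise is also question (d) in \cite[Section~8]{PTW}.

We answer this question in the worst-case sense that is customary in compressed sensing. For $\delta>0$ and $\kappa\in[1,\infty]$, call $(X,Y)$ \emph{$(\delta,\kappa)$-admissible} if $X$ is $s$-row sparse, its nonzero singular values lie in $[1/\kappa,1]$, and $\norm{AX-Y}_\fro\le\delta$. For a good matrix $A$, constrained $\ell_{2,1}$ minimization has error $O(\delta)$ on all admissible pairs, whatever $\kappa$ is. One might expect the same of $\owl$ under a strong enough hypothesis on $A$. We show that a nontrivial kernel already rules this out. The worst-case errors have the following orders.

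\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Method & Worst-case error\\
\hline
regularized problem \eqref{prob:reg}, best $\alpha$ & $\min\{\sqrt\kappa\,\delta,\ \delta^{2/3}\}$\\
constrained problem \eqref{prob:con} & $\min\{\kappa\delta,\ 1\}$\\
relaxation by $\Psi_\gamma$, best $\alpha$, for $\kappa=\infty$ and $\delta\ll\gamma^{3/4}$ & $\gamma^{-1/4}\delta$\\
\hline
\end{tabular}
\end{center}

More precisely: i) For small $\delta$, $1/\kappa$ and $\gamma$, these are lower bounds for \emph{every} $A$ with nontrivial kernel, provided $6\le s<\spark(A)$ and $K\ge4$. The constants depend on $A$, and $\alpha$ may depend on $X$ and $Y$. Under the same assumptions and for $\kappa=\infty$, the worst-case error of \eqref{prob:reg} with the discrepancy principle stays above a positive constant as $\delta\to0$. ii) If $A$ has unit columns and coherence at most $10^{-3}(s+1)^{-4}$, the three expressions are also upper bounds, with explicit choices of $\alpha$ and constants depending only on $s$. The rate of \eqref{prob:reg} therefore saturates exactly at $\delta^{2/3}$. These are statements about uniform accuracy: the bad signals vary with $\delta$, and for a fixed signal the bounds in ii) are linear in $\delta$.

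The cause is the orthogonal weighting itself. It brings all singular directions of $Z$ to the same size, so noise of size $\delta$ in a direction of strength $\sigma$ produces spurious rows of weighted size $\delta/\sigma$. Once these rows are present, the strongest column can use them at almost no cost. A true row of that column is then deleted, although it lies far above the noise level. A large $\alpha$ suppresses the spurious rows, but it distorts a third and still weaker direction. Singular values of orders $1$, $\delta^{1/3}$ and $\delta^{2/3}$ balance the two effects.

\subsection{Notational conventions}
We write $z_n$ for the rows and $z^{(k)}$ for the columns of a matrix $Z$, and $\ran Z$ for its column space. For an index set $S\subset\{1,\dots,N\}$ with complement $S^c$, the matrix $Z_S$ is obtained by setting the rows outside $S$ to zero. The matrix $A$ is an exception: $a_n$ is its $n$-th column and $A_S$ is a submatrix of columns. The least number of linearly dependent columns is $\spark(A)$, so $\spark(A)\le N$ means $\ker A\neq\{0\}$. Standard basis vectors are denoted by $e_n$, and $P_V$ is the orthogonal projector onto $V$.

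For $\gamma\in[0,1/2]$ put $\gamma'=\gamma/(1-\gamma)$ and
\[
\widehat Z=\begin{pmatrix}Z\\ \sqrt{\gamma'}\,I\end{pmatrix},\qquad
\lambda_n(Z)=\norm{P_{\ran\widehat Z}\,e_n}_2,\qquad
\psi_\gamma(Z)=\sum_{n=1}^N\lambda_n(Z).
\]
Then $\psi_\gamma=\sqrt{1-\gamma}\,\Psi_\gamma$ and $\psi_0=\owl$. The factor $\sqrt{1-\gamma}$ only rescales $\alpha$, so we work with
\[
J_{\alpha,\gamma}(Z)=\psi_\gamma(Z)+\frac1{2\alpha}\norm{AZ-Y}_\fro^2 .
\]
Minimizers are always global. We call $Z$ \emph{stationary} if $\widehat Z$ has full column rank and $0$ lies in the Clarke subdifferential of $J_{\alpha,\gamma}$ at $Z$; this is the condition of \cite[Theorem~5.4]{PPT}. It will be expressed through the sets
\[
\mathcal G(U)=\bigl\{(I-UU^T)\Xi:\ \norm{\xi_n}_2\le1\text{ and }u_n=\norm{u_n}_2\,\xi_n\text{ for all }n\bigr\}.
\]
In arguments with sequences we suppress the sequence index.

\subsection{Organization}
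Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:mask} isolates the mechanism by which a true row is deleted. Section~\ref{sec:lower} derives the lower bounds from it, and Section~\ref{sec:upper} proves the upper bounds. Auxiliary properties of the regularizer are collected in Appendix~\ref{sec:app}.

\section{Literature review}\label{sec:lit}

\textbf{Rank-aware recovery.} Davies and Eldar \cite{DE} distinguished rank-aware from rank-blind methods. Noise guarantees for subspace-augmented MUSIC, a rank-aware method, are given in \cite{LBJ}. The work closest to ours is \cite{PPT}, which provides conditions for the existence of minimizers of \eqref{prob:reg} and the first-order calculus that we use. We know of no published error estimate, upper or lower, for \eqref{prob:reg} or \eqref{prob:con} with $K>1$.

\textbf{$\ell_1/\ell_2$ regularization.} For $K=1$ the regularizer is the ratio $\ell_1/\ell_2$. Uniform recovery and robustness to noise were studied for it in \cite{XNTW}, and recovery results for other ratios of norms appear in \cite{ZY,YH}. A single vector has only one singular value, so the interaction of scales considered here does not arise there.

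\textbf{Convergence rates and saturation.} Error bounds linear in $\delta$ are classical for $\ell_1$ minimization \cite{CRT}, for its mixed-norm version \cite{EM}, and for $\ell_1$-penalized least squares \cite{GHS}. Quadratic Tikhonov regularization of ill-posed problems saturates at $\delta^{2/3}$, and at $\delta^{1/2}$ under the discrepancy principle \cite{Gro}. We borrow the word saturation from that theory. Our problem is finite-dimensional, and the exponent $2/3$ has a different origin.

\textbf{Tools.} Lemma~\ref{lem:sign} adapts the boundedness of scaled projections, due to Stewart and Todd \cite{Ste,Tod}. Lemma~\ref{lem:round} writes a positive contraction as an average of projectors, a device familiar from determinantal processes \cite{HKPV}.

\section{Masking of small rows}\label{sec:mask}

We first choose a direction for the noise and a row that it will hide. For $T\subset\{1,\dots,N\}$ consider the polytope
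\[
Q_T=\{w\in\ran A^T:\ w_T=0,\ \norm{w}_\infty\le1\}.
\]

\begin{definition}
A \emph{masking configuration} consists of a set $T$, a vertex $w^*$ of $Q_T$, and an index $j\notin T$ with $\abs{w^*_j}<1$. Its \emph{active set} is $I_*=\{n:\abs{w_n^*}=1\}$. Its \emph{noise vector} $b$ is a fixed positive multiple of $w^*_{I_*}$ with $\norm{Ab}_2\le1/2$.
\end{definition}

Thus $\langle w^*,b\rangle=\norm b_1$. Moreover,
\begin{equation}\label{eq:vertex}
w\in\ran A^T,\quad w_{T\cup I_*}=0\qquad\Longrightarrow\qquad w=0,
\end{equation}
because such a $w$ satisfies $w^*\pm tw\in Q_T$ for small $t$.

\begin{lemma}\label{lem:config}
If $p<\spark(A)\le N$, there is a masking configuration with $\abs T\in\{p,p+1\}$.
\end{lemma}
\begin{proof}
Take any $T$ of size $p$ and a nonzero $v\in\ker A$. Since $p<\spark(A)$, there is $k\notin T$ with $v_k\ne0$. We are done unless every vertex of $Q_T$ has all its entries outside $T$ equal to $\pm1$, so assume this. As $Q_T=-Q_T$, both signs occur in coordinate $k$. The graph of a polytope is connected, so some edge $[w',w'']$ has $w'_k=1$ and $w''_k=-1$. Its midpoint $w^*$ is a vertex of $Q_{T\cup\{k\}}=Q_T\cap\{w_k=0\}$. The vector $w'-w''$ is orthogonal to $v$, and so it is not a multiple of $e_k$. Hence $w'_j=-w''_j$ for some $j\notin T\cup\{k\}$, and $w^*_j=0$.
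\end{proof}

\begin{example}
Let $\ker A$ be spanned by $\mathbf 1=(1,\dots,1)^T$ and let $N-\abs T=2q+1$. Outside $T$, a vertex $w^*$ has $q$ entries $1$, $q$ entries $-1$, and one zero entry $j$. The two-column matrix $(te_j,\ hw^*)$ has $\ell_{2,1}$ norm $2qh+t$. Subtracting $t\mathbf 1$ from its first column deletes row $j$ and preserves the measurements. The $\ell_{2,1}$ norm outside $T$ becomes $2q\sqrt{h^2+t^2}\le2qh+qt^2/h$, which is smaller whenever $0<t<h/q$.
\end{example}

To turn this observation into a statement about stationary points, we need to control columns that carry no noise.

\begin{lemma}\label{lem:sign}
There is $\chi=\chi(A)$ with the following property. If $g=-\nu A^TAd$ with $\nu>0$, and $\tilde g\in\R^N$ satisfies $d_n\tilde g_n\ge0$ for all $n$, then $\norm g_2\le\chi\norm{g-\tilde g}_2$.
\end{lemma}
\begin{proof}
We may assume $Ad\ne0$. The pair $(d,Ad)$ has one of finitely many sign patterns in $\{-1,0,1\}^{N+M}$. Fix a representative $\bar d$ for each pattern that occurs. For the representative of $d$, let $\beta>0$ be the least modulus of a nonzero entry of $A\bar d$. Since $\langle\bar d,\tilde g\rangle\ge0$,
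\[
\beta\nu\norm{Ad}_1\le\nu\langle A\bar d,Ad\rangle=-\langle\bar d,g\rangle\le\langle\bar d,\tilde g-g\rangle\le\norm{\bar d}_2\norm{g-\tilde g}_2 .
\]
It remains to use $\norm g_2\le\norm A_\op\,\nu\norm{Ad}_1$.
\end{proof}

\begin{proposition}\label{prop:mask}
Fix a masking configuration and a partition of $T$ into nonempty sets $T_1,\dots,T_r$, $r\ge2$. Let $U_*\in\R^{N\times r}$ have columns $\abs{T_k}^{-1/2}\mathbf 1_{T_k}$. Consider sequences of matrices $U\to U_*$, $C\to I$, $G\in\mathcal G(U)$ and of numbers $h>0$, and put $F=UC$. Assume that the columns of $G$ lie in $\ran A^T$ and that
\begin{enumerate}
\item[(a)] $A(f^{(2)}-x-hb)=o(h)$ for some vectors $x$ supported on $T$;
\item[(b)] for each $k\ne2$, either $f^{(k)}_{T^c}=o(h)$, or $g^{(k)}=-\nu A^TA(f^{(k)}-x)$ for some numbers $\nu>0$ and vectors $x$ supported on $T$.
\end{enumerate}
Then the row $f_j$ is zero for all but finitely many terms of the sequence.
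\end{proposition}
\begin{proof}
Suppose not, and write $G=(I-UU^T)\Xi$. Pass to a subsequence along which $\Xi$ converges and the set $\Omega=\{n\notin T:u_n\ne0\}$ is constant and contains $j$. Then $G$ converges to some $\bar G$.

For $n\in T_k$ we have $\xi_n\to e_k^T$. Hence $U^T\Xi\to\diag(\abs{T_k}^{1/2})$, and $g_n=\xi_n-u_nU^T\Xi$ tends to zero for $n\in T$. For $n\notin T$ we have $u_n\to0$, so $\xi_n\to\bar g_n$. Thus the rows of $\bar G$ vanish on $T$, have norm at most one, and have norm exactly one on $\Omega$. In particular its columns lie in $Q_T$. Note also that
\begin{equation}\label{eq:rows}
f_n=\norm{u_n}_2\,\xi_nC\qquad\text{for all }n.
\end{equation}

Let $k\ne2$ satisfy the second alternative in (b). Put $d=f^{(k)}-x$ and $\tilde g=(\Xi Ce_k)_{T^c}$. Then $d_n\tilde g_n\ge0$ by \eqref{eq:rows}, and $g^{(k)}-\tilde g\to0$. Lemma~\ref{lem:sign} gives $\bar g^{(k)}=0$. So under either alternative, $\langle\bar g^{(k)},f^{(k)}\rangle=o(h)$ for $k\ne2$. By (a), every fixed $w\in Q_T$ satisfies
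\begin{equation}\label{eq:pair}
\langle w,f^{(2)}\rangle=h\langle w,b\rangle+o(h).
\end{equation}
With $m=\sum_{n\in\Omega}\norm{u_n}_2$, equations \eqref{eq:rows} and \eqref{eq:pair} now give
\begin{gather*}
(1+o(1))\,m=\sum_{k=1}^r\langle\bar g^{(k)},f^{(k)}\rangle=h\langle\bar g^{(2)},b\rangle+o(h),\\
h\norm b_1+o(h)=\langle w^*,f^{(2)}\rangle\le\norm{f^{(2)}_{T^c}}_1\le(1+o(1))\,m .
\end{gather*}
Therefore $\langle\bar g^{(2)},b\rangle\ge\norm b_1$. This forces $\bar g^{(2)}$ to agree with $w^*$ on $I_*$, and \eqref{eq:vertex} gives $\bar g^{(2)}=w^*$. Since the rows of $\bar G$ have norm at most one, its other columns vanish on $I_*$, and by \eqref{eq:vertex} they are zero. Hence $\norm{\bar g_j}_2=\abs{w_j^*}<1$, which contradicts $j\in\Omega$.
\end{proof}

\section{Lower bounds on the error}\label{sec:lower}

In this section $6\le s<\spark(A)\le N$, and nothing else is assumed about $A$. The inequality $s<\spark(A)$ is the standing assumption of \cite{PPT}. Minimizers need not exist for such general $A$; the theorems say that there is none close to the signal.

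\subsection{The regularized problem}

\begin{theorem}\label{thm:reg}
Let $6\le s<\spark(A)\le N$ and $K\ge3$. There is $c=c(A)>0$ such that for all $0<\delta\le c$, $1/c\le\kappa\le\infty$ and $0\le\gamma\le c$ there is a $(\delta,\kappa)$-admissible pair $(X,Y)$ with the following property. For every $\alpha>0$, every minimizer $Z$ of $J_{\alpha,\gamma}$ satisfies
\[
\norm{Z-X}_\fro\ \ge\ c\,\delta\,\min\{\kappa^{1/2},\ \gamma^{-1/4},\ \delta^{-1/3}\},
\]
where $0^{-1/4}=\infty$. If $K=3$, the same holds for every stationary point.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pad} we may assume $K=3$. Take a masking configuration with $\abs T\in\{4,5\}$, and number the rows so that $1,2\in T$. Put $T_1=\{1\}$, $T_2=\{2\}$ and $T_3=T\setminus\{1,2\}$. For $0<\varepsilon\le1/4$ let $x_\varepsilon$ be a unit vector supported on $T_3$ at angle $\varepsilon$ to $\mathbf 1_{T_3}$. Its entries on $T_3$ are positive. Consider parameters
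\begin{equation}\label{eq:par}
0<\sigma\le\varepsilon,\qquad0<\delta\le\sigma^{3/2},\qquad0\le\gamma\le\varepsilon^2\sigma^2,\qquad h=\delta/\sqrt\sigma\le\sigma,
\end{equation}
and define
\[
X=\bigl(\tfrac12e_1+\varepsilon^2h\,e_j,\ \ \sqrt\sigma\,e_2,\ \ \sigma x_\varepsilon\bigr),\qquad Y=AX+\delta\,Ab\,e_2^T .
\]
The matrix $X$ has at most six nonzero rows, its singular values lie in $[\sigma,3/4]$, and $\norm{AX-Y}_\fro\le\delta/2$.

We claim that for sufficiently small $\varepsilon$, all parameters \eqref{eq:par} and all $\alpha>0$, there is no stationary point with
\begin{equation}\label{eq:close}
\norm{Z-X}_\fro<\varepsilon^2h .
\end{equation}
Otherwise there is a sequence of such points with $\varepsilon\to0$. We verify the hypotheses of Proposition~\ref{prop:mask} along it.

\emph{Step 1: normalization.} Let $D=\diag(1/2,\sqrt\sigma,\sigma)$, $F=ZD^{-1}$ and $U_\varepsilon=(e_1,e_2,x_\varepsilon)$. By \eqref{eq:par} and \eqref{eq:close}, $F=U_\varepsilon+O(\varepsilon^2)$. Let $R$ be the upper triangular Cholesky factor with $R^TR=\gamma'I+Z^TZ$, and put $U=ZR^{-1}$ and $C=RD^{-1}$. Then $F=UC$, and $C$ is the Cholesky factor of
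\[
\gamma'D^{-2}+F^TF=I+O(\varepsilon^2).
\]
Hence $C=I+O(\varepsilon^2)$ and $U=U_\varepsilon+O(\varepsilon^2)\to U_*$.

Write $E=AZ-Y$, with columns $E^{(k)}$. By Lemma~\ref{lem:foc}, there is $G=(I-UU^T)\Xi\in\mathcal G(U)$ with $\alpha G=-A^TER^T$. Its columns lie in $\ran A^T$, and $\norm G_\fro\le\sqrt N$. Since $R=CD$ is upper triangular,
\begin{align}
\alpha g^{(3)}&=-C_{33}\,\sigma A^TE^{(3)},\label{eq:g3}\\
\alpha g^{(2)}&=-C_{22}\sqrt\sigma\,A^TE^{(2)}-C_{23}\,\sigma A^TE^{(3)}.\label{eq:g2}
\end{align}

\emph{Step 2: the third column forces $\alpha$ to be small.} For $n\in T_k$ we have $\xi_n=e_k^T+O(\varepsilon^2)$. Consequently
\[
g^{(3)}_{T_3}=\mathbf 1_{T_3}-\langle\mathbf 1_{T_3},x_\varepsilon\rangle x_\varepsilon+O(\varepsilon^2).
\]
The main term has norm $\abs{T_3}^{1/2}\sin\varepsilon$, so eventually $\norm{g^{(3)}}_2\ge\varepsilon$. On the other hand, $E^{(3)}=\sigma A(f^{(3)}-x_\varepsilon)=O(\varepsilon^2h)$ by \eqref{eq:close}. So \eqref{eq:g3} gives $\alpha=O(\varepsilon\sigma h)$.

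\emph{Step 3: the second column fits the noise.} Equation \eqref{eq:g2} now yields $\sqrt\sigma A^TE^{(2)}=O(\varepsilon\sigma h)$. Here $E^{(2)}=\sqrt\sigma A(f^{(2)}-e_2-hb)$, and $A^T$ is injective on $\ran A$. Therefore
\[
A(f^{(2)}-e_2-hb)=O(\varepsilon h),
\]
which is (a).

\emph{Step 4: the first column loses a row.} By \eqref{eq:close}, $f^{(1)}_{T^c}=O(\varepsilon^2h)$, so $k=1$ satisfies the first alternative in (b). By \eqref{eq:g3}, $k=3$ satisfies the second. Proposition~\ref{prop:mask} shows that eventually $z_j=0$. But row $j$ of $X$ has norm $\varepsilon^2h$, which contradicts \eqref{eq:close}. The claim follows.

Fix an $\varepsilon$ for which the claim holds. A minimizer satisfying \eqref{eq:close} would have full column rank, because $\varepsilon^2h<\sigma$, and would thus be stationary. So the claim covers minimizers too. Finally take $c=\varepsilon^4$ and
\[
\sigma=\max\{1/\kappa,\ \sqrt\gamma/\varepsilon,\ \delta^{2/3}\}.
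\]
Then \eqref{eq:par} holds, $(X,Y)$ is admissible, and $\varepsilon^2h\ge\varepsilon^{5/2}\delta\min\{\kappa^{1/2},\gamma^{-1/4},\delta^{-1/3}\}$.
\end{proof}

\subsection{The constrained problem and the discrepancy principle}

Requiring a residual of order $\delta$ makes the loss larger. The discrepancy principle in \cite[Section~6.3]{PPT} asks for $\tau_1\delta\le\norm{AZ-Y}_\fro\le\tau_2\delta$ and in some cases waives the lower inequality. We use only the upper one.

\begin{theorem}\label{thm:con}
Let $6\le s<\spark(A)\le N$, $K\ge4$ and $\tau\ge1$. There is $c=c(A,\tau)>0$ such that the following hold for $0<\delta\le c$.
\begin{enumerate}
\item For $1/c\le\kappa\le\infty$ there is a $(\delta,\kappa)$-admissible pair for which every solution $Z$ of \eqref{prob:con} satisfies $\norm{Z-X}_\fro\ge c\min\{\kappa\delta,1\}$.
\item There is a $(\delta,\infty)$-admissible pair such that, for every $\alpha>0$, every solution $Z$ of \eqref{prob:reg} with $\norm{AZ-Y}_\fro\le\tau\delta$ satisfies $\norm{Z-X}_\fro\ge c$.
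\end{enumerate}
\end{theorem}
\begin{proof}
Take a masking configuration with $p=\abs T\in\{3,4\}$, number the rows so that $T=\{1,\dots,p\}$, and put $U_*=(e_1,\dots,e_p)$. By Lemma~\ref{lem:pad} we may assume $K=p$. Since $p+1<\spark(A)$, there is a vector $v$ supported on $T\cup\{j\}$ such that $Av$ is a unit vector orthogonal to $\ran A_T$.

For $0<\varepsilon\le1/4$ let $D=\diag(d_1,\dots,d_p)$, where $d_k=1/2$ for $k\notin\{2,p\}$ and
\[
\begin{array}{llll}
\text{in case (1):}&d_p=\sigma,&d_2=\sigma/\varepsilon,&\text{with }\delta/\varepsilon\le\sigma\le\varepsilon^2;\\[2pt]
\text{in case (2):}&d_p=\delta/\varepsilon,&d_2=\delta/\varepsilon^3,&\text{with }\delta\le\varepsilon^4.
\end{array}
\]
In both cases $\delta/\varepsilon\le d_p\le d_2\le\varepsilon$. Put $h=\delta/d_2\le\varepsilon^2$ and
\[
X_0=U_*D+\varepsilon h\,e_je_1^T,\qquad\widetilde X=X_0+\delta\,be_2^T .
\]
The signal is $X=X_0+\delta\,ve_p^T$ in case (1) and $X=X_0$ in case (2). In both cases $Y=AX+\delta Ab\,e_2^T$. The matrix $X$ has $p+1$ nonzero rows and $XD^{-1}=U_*+O(\varepsilon)$. So for small $\varepsilon$ its singular values lie in $[d_p/2,3/4]$.

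We claim that, for sufficiently small $\varepsilon$, every solution $Z$ as in the statement has $z_j=0$. Otherwise take a sequence of counterexamples with $\varepsilon\to0$, and put $F=ZD^{-1}$.

The matrix $\widetilde X$ has residual $\delta$ in case (1) and residual zero in case (2). In both cases it follows that $\owl(Z)\le\owl(\widetilde X)$. The first $p$ rows of $\widetilde XD^{-1}$ form the identity, so its singular values are at least one. Lemma~\ref{lem:basic}(1) gives
\begin{equation}\label{eq:excess}
\owl(F)=\owl(Z)\le\owl(\widetilde X)\le\norm{\widetilde XD^{-1}}_{2,1}\le p+h\norm b_1+2\varepsilon h .
\end{equation}
Also $AF=YD^{-1}+O(\delta/d_p)\to A_T$. By Lemma~\ref{lem:loc} and \eqref{eq:excess}, the QR factorization $F=UC$ satisfies $U\to U_*$, $C\to I$ and
\begin{equation}\label{eq:mass}
\norm{F_{T^c}}_{2,1}\le h\norm b_1+o(h).
\end{equation}

Next we show that the second column of $E=AZ-Y$ is $o(\delta)$. In case (1), \eqref{eq:mass} and $\sigma h=\varepsilon\delta$ give
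\[
\langle Av,E^{(p)}\rangle=\sigma\langle Av,Af^{(p)}_{T^c}\rangle-\delta=-\delta+O(\varepsilon\delta).
\]
The last column thus takes up almost all of the permitted residual, and
\[
\norm{E^{(2)}}_2^2\le\delta^2-\norm{E^{(p)}}_2^2=O(\varepsilon\delta^2).
\]
In case (2), we have $J_{\alpha,0}(Z)\ge\owl(Z)\ge\rank Z=p$. Setting the last column of $\widetilde X$ to zero gives a competitor with objective value at most $p-1+o(1)+d_p^2\norm{a_p}_2^2/(2\alpha)$. Hence $\alpha=O(d_p^2)$. Comparison with $\widetilde X$ itself then gives
\[
\norm E_\fro^2\le2\alpha\bigl(\owl(\widetilde X)-p\bigr)=O(d_p^2h)=O(\varepsilon\delta^2).
\]

In both cases we obtain $A(f^{(2)}-e_2-hb)=E^{(2)}/d_2=o(h)$, which is hypothesis (a) of Proposition~\ref{prop:mask}. It implies $\norm{f^{(2)}_{T^c}}_1\ge\langle w^*,f^{(2)}\rangle=h\norm b_1+o(h)$. By the triangle inequality in $\R^p$,
\[
\Bigl(\sum_{k=1}^p\norm{f^{(k)}_{T^c}}_1^2\Bigr)^{1/2}\le\norm{F_{T^c}}_{2,1}.
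\]
Together with \eqref{eq:mass} this shows $f^{(k)}_{T^c}=o(h)$ for all $k\ne2$, which is (b). Finally, $F$ minimizes $\owl$ on $\{F':AF'=AF\}$, so Lemma~\ref{lem:foc} provides $G\in\mathcal G(U)$ with columns in $\ran A^T$. Proposition~\ref{prop:mask} gives $z_j=0$ eventually, and the claim is proved.

Fix such an $\varepsilon$ and let $c=\varepsilon^4$. The claim gives $\norm{Z-X}_\fro\ge\varepsilon h$. In case (2) this equals $c$. In case (1) take $\sigma=\max\{2/\kappa,\delta/\varepsilon\}\le\varepsilon^2$. Then the pair is admissible and $\varepsilon h=\varepsilon^2\delta/\sigma\ge\varepsilon^3\min\{\kappa\delta,1\}$.
\end{proof}

\begin{corollary}\label{cor:full}
Let $6\le s<\spark(A)\le N$, $K\ge s$ and $\kappa=\infty$. With a smaller $c$, the signals in Theorems~\ref{thm:reg} and~\ref{thm:con} can be chosen to have exactly $s$ nonzero rows and rank $s$.
\end{corollary}
\begin{proof}
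The pairs constructed above satisfy $\norm X_\op\le3/4$ and $\norm{AX-Y}_\fro\le\delta/2$. Keep $Y$, and replace $X$ by a sufficiently close $s$-row sparse matrix of rank $s$.
\end{proof}

\begin{remark}
The signals in Corollary~\ref{cor:full} have singular values below the noise level. For \eqref{prob:con} some such degeneracy is necessary. Suppose that $\rank X=s$, $\spark(A)>2s$, and the $s$-th singular value of $AX$ exceeds $2\delta$. Every solution then has $s\le\rank Z\le\owl(Z)\le s$. It is $s$-row sparse by Lemma~\ref{lem:basic}(2), so its error is $O(\delta)$. In contrast, the signal constructed for Theorem~\ref{thm:con}(1) has only one more nonzero row than its rank, and for fixed $\kappa$ its nonzero singular values stay bounded below as $\delta\to0$.
\end{remark}

\section{Matching upper bounds}\label{sec:upper}

Now let $1\le s\le N$, $K\ge1$ and $L=s+1$. Throughout this section we assume
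\begin{equation}\label{eq:coh}
\norm{a_n}_2=1\ \text{ for all }n,\qquad\mu=\max_{n\ne n'}\abs{\langle a_n,a_{n'}\rangle}\le10^{-3}L^{-4}.
\end{equation}
This implies $s<\spark(A)$ and is compatible with a nontrivial kernel. For instance, the $M+1$ vertices of a regular simplex have $\mu=1/M$. Normalized random sign matrices satisfy \eqref{eq:coh} with high probability once $M$ is a large multiple of $s^8\log N$.

Fix a $(\delta,\kappa)$-admissible pair with $\delta\le1$, a set $S$ of $s$ indices containing the row support of $X$, and $\gamma\in[0,1/2]$. For a matrix $Z$ write
\[
m=\sum_{n\in S^c}\lambda_n(Z),\qquad\rho=\norm{A(Z-X)}_\fro .
\]
Expanding the square shows that every $H$ with $N$ rows satisfies
\begin{equation}\label{eq:gram}
\abs[\big]{\norm{AH}_\fro^2-\norm H_\fro^2}\le\mu\norm H_{2,1}^2 .
\end{equation}
Since $\norm{H_S}_{2,1}\le\sqrt s\norm H_\fro$ and $\sqrt{\mu s}\le1/10$, it follows that
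\begin{equation}\label{eq:nsp}
\norm H_\fro\le2\norm{AH}_\fro+2\sqrt\mu\,\norm{H_{S^c}}_{2,1}.
\end{equation}
For comparison, let $Z$ solve \eqref{prob:con} with $\ell_{2,1}$ in place of $\owl$. Then $H=Z-X$ satisfies $\norm{H_{S^c}}_{2,1}\le\norm{H_S}_{2,1}$, and \eqref{eq:nsp} gives $\norm{Z-X}_\fro\le5\delta$ for every $\kappa$.

\begin{lemma}\label{lem:growth}
If $\psi_\gamma(Z)\le L$, then
\begin{equation}\label{eq:err}
\norm{Z-X}_\fro\le4\rho+m.
\end{equation}
If in addition the nonzero singular values of $\widehat X$ are at least $\sigma>0$, then
\begin{equation}\label{eq:growth}
\psi_\gamma(Z)-\psi_\gamma(X)\ge m/2-8s\rho/\sigma .
\end{equation}
\end{lemma}
\begin{proof}
Note that $2\sqrt\mu\,m\le1/2$. For $H=Z-X$, Lemma~\ref{lem:basic}(1) gives $\norm{H_{S^c}}_{2,1}\le m\norm{\widehat Z}_\op\le m(2+\norm H_\fro)$. By \eqref{eq:nsp}, $\norm H_\fro\le4\rho+8\sqrt\mu\,m$, which implies \eqref{eq:err}.

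For \eqref{eq:growth} we may assume $\widehat X\ne0$. Let $\widehat X=U\Sigma V^T$ be a compact singular value decomposition, and put $F=\widehat ZV\Sigma^{-1}$. The last $K$ rows of $F-U$ vanish, and its first $N$ rows form the matrix $H=(Z-X)V\Sigma^{-1}$. With $\eta=\norm H_\fro$ we have
\[
\norm F_\op\le1+\eta,\qquad\norm{AH}_\fro\le\rho/\sigma,\qquad\norm{H_{S^c}}_{2,1}\le m(1+\eta).
\]
So \eqref{eq:nsp} gives $\eta\le4\rho/\sigma+4\sqrt\mu\,m$. For $n\in S$,
\[
\lambda_n(X)=\norm{u_n}_2\le\norm{f_n}_2+\eta\le(1+\eta)\lambda_n(Z)+\eta\le\lambda_n(Z)+2\eta .
\]
Summing over $S$ yields $\psi_\gamma(X)\le\psi_\gamma(Z)-m+2s\eta$. Now use $8s\sqrt\mu\le1/2$.
\end{proof}

Lemma~\ref{lem:growth} suffices for the constrained problem. For the regularized problem we need a bound on $m$ that does not involve the singular values of $X$.

\begin{lemma}\label{lem:local}
Let $\alpha\ge\delta^2$. Then $J_{\alpha,\gamma}$ has a minimizer. Every minimizer satisfies $\psi_\gamma(Z)\le L$ and
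\begin{equation}\label{eq:res}
\rho\le2\delta+2\sqrt{s\alpha},\qquad\rho\le2\delta+32s\alpha/\sigma,
\end{equation}
the latter for any $\sigma$ as in Lemma~\ref{lem:growth}. If a minimizer has $m\le1/(20L)$, then $m\le\delta^2/\alpha$.
\end{lemma}
\begin{proof}
We have $J_{\alpha,\gamma}(X)\le s+1/2\le L$. The set $\{J_{\alpha,\gamma}\le L\}$ is closed by lower semicontinuity and bounded by \eqref{eq:err}, so a minimizer exists. Comparing a minimizer with $X$ gives
\[
\rho^2\le2\norm{AZ-Y}_\fro^2+2\delta^2\le4\delta^2+4\alpha\bigl(\psi_\gamma(X)-\psi_\gamma(Z)\bigr).
\]
The last difference is at most $s$, and at most $8s\rho/\sigma$ by \eqref{eq:growth}. This proves \eqref{eq:res}.

Suppose now that $0<m\le1/(20L)$. Let $\Pi$ be the projector onto $\ran A_S$. Define $B\in\R^{N\times N}$ by requiring that $Bx$ be supported on $S$ and that $ABx=\Pi Ax$. Then $Be_n=e_n$ for $n\in S$. For $n\in S^c$, the Neumann series for $(A_S^TA_S)^{-1}$ gives
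\[
\norm{Be_n}_1\le s\mu/(1-s\mu)\le\beta:=2s\mu .
\]
Let $U$ be an orthonormal basis of $\ran\widehat Z$, and put $F=\diag(B,I)\,U$, so that $\ran F=\ran\widehat{BZ}$. The matrix $F$ differs from $U-U_{S^c}$ by at most $\beta m$ in the $\ell_{2,1}$ norm. The singular values of $U-U_{S^c}$ are at least $\sqrt{1-m^2}\ge1-m^2$. Hence $\sigma_{\min}(F)\ge1-\theta$, where $\theta=m(m+\beta)\le m/(10L)$. By Lemma~\ref{lem:basic}(1),
\[
\psi_\gamma(BZ)\le\frac{\psi_\gamma(Z)-m+\beta m}{1-\theta}\le\psi_\gamma(Z)-m+\beta m+2L\theta\le\psi_\gamma(Z)-\frac m2 .
\]
On the other hand,
\[
\norm{ABZ-Y}_\fro^2=\norm{\Pi(AZ-Y)}_\fro^2+\norm{(I-\Pi)Y}_\fro^2\le\norm{AZ-Y}_\fro^2+\delta^2 .
\]
Minimality of $Z$ gives $m/2\le\delta^2/(2\alpha)$.
\end{proof}

If $X$ has very small singular values, \eqref{eq:growth} does not show that $m\le1/(20L)$. We obtain this inequality from a random competitor supported on $S$.

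\begin{lemma}\label{lem:round}
If $\gamma=0$ and $\alpha\ge10^4L^3\delta^2$, every minimizer of $J_{\alpha,0}$ has $m\le1/(20L)$.
\end{lemma}
\begin{proof}
Let $W$ be any matrix with $\owl(W)\le L$, and let $v\in\ran W$ be a unit vector. Then $\norm v_1\le L$. So $\abs{\langle a_n,Av\rangle-v_n}\le\mu L$, and $\abs{\norm{Av}_2-1}\le\mu L^2$ by \eqref{eq:gram}. Thus $\abs{\langle a_n,Av\rangle}/\norm{Av}_2$ and $\abs{v_n}$ differ by at most $2\mu L^2$. Maximizing over $v$ gives
\begin{equation}\label{eq:transfer}
\abs[\big]{\norm{P_{\ran AW}\,a_n}_2-\lambda_n(W)}\le2\mu L^2\qquad\text{for all }n.
\end{equation}

Let $Z$ be a minimizer, let $P$ be the projector onto $\ran AZ$, and let $\Pi$ be as above. Write $\Pi P\Pi=\sum_kp_kq_kq_k^T$ with an orthonormal basis $(q_k)$ of $\ran A_S$ and $p_k\in[0,1]$. Keep each $q_k$ with probability $p_k$, and let $P'$ be the projector onto the span of those kept. Then $\mathbb EP'=\Pi P\Pi$. Let $Z'$ be the matrix supported on $S$ with $AZ'=P'AX$.

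For $n\in S$, Jensen's inequality gives $\mathbb E\norm{P'a_n}_2\le\norm{Pa_n}_2$. Applying \eqref{eq:transfer} to $Z'$ and to $Z$, and using $\ran AZ'\subset\ran P'$, we obtain
\[
\mathbb E\,\owl(Z')\le\owl(Z)-m+4\mu L^3 .
\]
Since $\Pi AX=AX$, we also have
\[
\mathbb E\norm{AZ'-AX}_\fro^2=\norm{(I-P)AX}_\fro^2\le\norm{AZ-AX}_\fro^2 .
\]
Put $\omega=\norm{AZ-Y}_\fro\le\sqrt{2\alpha L}$. The triangle inequality gives $\mathbb E\norm{AZ'-Y}_\fro^2\le(\omega+2\delta)^2$. Therefore $J_{\alpha,0}(Z)\le\mathbb EJ_{\alpha,0}(Z')$ implies
\[
m\le4\mu L^3+\frac{2\omega\delta+2\delta^2}{\alpha}\le\frac{0.004+0.03+0.001}{L}\le\frac1{20L}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:coh}. There is a constant $C_s$, depending only on $s$, such that the following hold for every $(\delta,\kappa)$-admissible pair with $\delta\le1$. In each case a minimizer exists.
\begin{enumerate}
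\item For $\alpha=10^4L^3\delta\max\{\kappa^{-1/2},\delta^{1/3}\}$, every solution of \eqref{prob:reg} satisfies
\[
\norm{Z-X}_\fro\le C_s\min\{\sqrt\kappa\,\delta,\ \delta^{2/3}\}.
\]
\item Every solution of \eqref{prob:con} satisfies $\norm{Z-X}_\fro\le C_s\min\{\kappa\delta,1\}$.
\item If $0<\gamma\le1/2$, $\delta\le\gamma^{3/4}/C_s$ and $\alpha=\gamma^{1/4}\delta$, every minimizer of $J_{\alpha,\gamma}$ satisfies $\norm{Z-X}_\fro\le C_s\gamma^{-1/4}\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Put $\eta=\min\{\sqrt\kappa\,\delta,\delta^{2/3}\}\ge\delta$, so that $\alpha=10^4L^3\delta^2/\eta$ with $\eta\le1$. Lemmas~\ref{lem:round} and~\ref{lem:local} give $m\le\delta^2/\alpha\le\eta$. If $\eta=\delta^{2/3}$, then $\alpha=10^4L^3\eta^2$ and we use the first bound in \eqref{eq:res}. Otherwise $\kappa\alpha=10^4L^3\eta$ and we use the second, with $\sigma=1/\kappa$. Either way $\rho/\eta$ is bounded in terms of $s$, and \eqref{eq:err} finishes the proof.

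(2) The feasible matrices with $\owl(Z)\le\owl(X)\le s$ form a nonempty closed set, on which $\rho\le2\delta$ and $m\le s$. By \eqref{eq:err} this set is bounded, so a solution exists. For finite $\kappa$, \eqref{eq:growth} also gives $m\le32s\kappa\delta$. Hence $\norm{Z-X}_\fro\le8\delta+s\min\{32\kappa\delta,1\}$.

(3) Here $\alpha\ge\delta^2$, and the singular values of $\widehat X$ are at least $\sigma=\sqrt\gamma$. So \eqref{eq:res} gives $\rho\le34s\gamma^{-1/4}\delta$. Since $\psi_\gamma(Z)-\psi_\gamma(X)\le\delta^2/(2\alpha)$, inequality \eqref{eq:growth} yields
\[
m\le\delta^2/\alpha+16s\rho/\sqrt\gamma\le545s^2\gamma^{-3/4}\delta .
\]
This is at most $1/(20L)$ if $C_s$ is large. Lemma~\ref{lem:local} then gives $m\le\gamma^{-1/4}\delta$, and we conclude by \eqref{eq:err}.
\end{proof}

\begin{remark}
For matrices with nontrivial kernel that satisfy \eqref{eq:coh}, with $s\ge6$ and $K\ge4$, Theorems~\ref{thm:reg}, \ref{thm:con} and~\ref{thm:upper} determine all exponents in the table of Section~\ref{sec:intro}. We have not optimized \eqref{eq:coh}, and the constants in the lower bounds come from a compactness argument and are not explicit. We also have not determined the rate of \eqref{prob:reg} on signals of rank $s$ whose $s$-th singular value is well above the noise level.
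\end{remark}

\appendix

\section{Properties of the regularizer}\label{sec:app}

\begin{lemma}\label{lem:basic}
Let $\gamma\in[0,1/2]$.
\begin{enumerate}
\item If $\ran F\subset\ran\widehat Z$, then $\norm{f_n}_2\le\lambda_n(Z)\norm F_\op$. If the columns of $F$ form a basis of $\ran\widehat Z$, then $\lambda_n(Z)\le\norm{f_n}_2/\sigma_{\min}(F)$.
\item The function $\psi_\gamma$ is lower semicontinuous. Moreover $\owl(Z)\ge\rank Z$, with equality exactly when $Z$ has $\rank Z$ nonzero rows.
\item Deleting columns of $Z$ does not increase $\psi_\gamma(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), write $F=UC$ with an orthonormal basis $U$ of $\ran\widehat Z$. Then $f_n=u_nC$, $\norm{u_n}_2=\lambda_n(Z)$ and $C^TC=F^TF$. Part (2) is \cite[Lemma~A.2 and Propositions~A.3, A.4]{PPT}. Part (3) is clear for $\gamma=0$, since the column space shrinks. For $\gamma>0$ it follows from $\lambda_n(Z)^2=1-\gamma'[(\gamma'I+ZZ^T)^{-1}]_{nn}$, since deleting columns decreases $ZZ^T$ in the semidefinite order.
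\end{proof}

\begin{lemma}\label{lem:pad}
Let $X=(X',0)$ and $Y=(Y',0)$ be padded with zero columns, and split $Z=(Z',Z'')$ accordingly. If $Z$ minimizes $J_{\alpha,\gamma}$, or solves \eqref{prob:con}, for the data $Y$, then $Z'$ does so for the data $Y'$. Moreover $\norm{AZ'-Y'}_\fro\le\norm{AZ-Y}_\fro$ and $\norm{Z'-X'}_\fro\le\norm{Z-X}_\fro$.
\end{lemma}
\begin{proof}
The two inequalities are immediate, and $\psi_\gamma(Z')\le\psi_\gamma(Z)$ by Lemma~\ref{lem:basic}(3). Any competitor $W$ for $Y'$ gives a competitor $(W,0)$ for $Y$ with the same residual and the same value of $\psi_\gamma$.
\end{proof}

\begin{lemma}\label{lem:foc}
Let $R^TR=\gamma'I+Z^TZ$ with $R$ invertible, and put $U=ZR^{-1}$.
\begin{enumerate}
\item $Z$ is stationary if and only if $\alpha G=-A^T(AZ-Y)R^T$ for some $G\in\mathcal G(U)$.
\item If $Z$ minimizes $\psi_\gamma$ on $\{Z':AZ'=AZ\}$, then some $G\in\mathcal G(U)$ has all its columns in $\ran A^T$.
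\end{enumerate}
\end{lemma}
\begin{proof}
Let $W=(\gamma I+(1-\gamma)Z^TZ)^{-1}$ and $\norm z_W=(zWz^T)^{1/2}$. By \cite[Proposition~A.4 and Theorem~A.11]{PPT}, $\Psi_\gamma$ is Lipschitz near $Z$. Its Clarke subdifferential there is the convex subdifferential of $\sum_n\norm{z_n}_W$, with $W$ held fixed, translated by
\[
-(1-\gamma)\,Z\sum_{z_n\ne0}\frac{Wz_n^Tz_nW}{\norm{z_n}_W}.
\]
Substitute $W=R^{-1}R^{-T}/(1-\gamma)$ and multiply by $\sqrt{1-\gamma}$. The two parts become $\Xi R^{-T}$ and $-UU^T\Xi R^{-T}$, with $\Xi$ as in the definition of $\mathcal G(U)$. So the subdifferential of $\psi_\gamma$ at $Z$ is $\mathcal G(U)R^{-T}$. Part (1) follows by adding the gradient of the quadratic term. At a minimizer over an affine space, some Clarke subgradient is orthogonal to that space \cite[Chapter~10]{Cla}. This gives (2).
\end{proof}

\begin{lemma}\label{lem:loc}
Let $T=\{1,\dots,p\}$ with $p+1<\spark(A)$, and let $U_*=(e_1,\dots,e_p)$. Suppose that a sequence $F\in\R^{N\times p}$ satisfies $AF\to A_T$ and $\limsup\owl(F)\le p$. Then $F$ eventually has rank $p$, its QR factorization $F=UC$ (with positive diagonal in $C$) satisfies $U\to U_*$ and $C\to I$, and
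\[
\owl(F)=p+(1+o(1))\norm{F_{T^c}}_{2,1}.
\]
\end{lemma}
\begin{proof}
The rank of $A_T$ is $p$, so eventually $\rank F=p$. Take any subsequence along which $U$ converges, say to $\bar U$. Then $\norm{\bar U}_{2,1}\le p$, so $\bar U$ has $p$ nonzero rows by Lemma~\ref{lem:basic}(2), and $A\bar U$ has rank $p$. Hence $C=(AU)^\dagger AF$ converges. Therefore $F$ converges to a $p$-row sparse matrix $\bar F$ with $A\bar F=A_T$. Each $\bar f^{(k)}-e_k$ is a kernel vector with at most $p+1$ nonzero entries, so it vanishes. Thus $F\to U_*$ along the whole sequence, and continuity of the QR factorization gives $U\to U_*$ and $C\to I$.

Finally, let $m=\norm{U_{T^c}}_{2,1}=(1+o(1))\norm{F_{T^c}}_{2,1}$, which tends to zero. Then
\[
0\le\sum_{n\in T}(1-\norm{u_n}_2)\le\sum_{n\in T}(1-\norm{u_n}_2^2)=\norm{U_{T^c}}_\fro^2\le m^2,
\]
and so $p+m-m^2\le\owl(F)\le p+m$.
\end{proof}

\end{document}
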